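# WHAT CLIENTS CAN AFFORD TO AGREE ON: THE COMMUNICATION COMPLEXITY OF CELL CONSENSUS

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning can replace agreement on parameters by agreement on a *cell*: clients keep different models, but all models must lie in one jointly chosen convex set. In one-bit consensus, the cell is a sign pattern of an $m$-dimensional sketch. Existing guarantees do not say whether the chosen cell is a good one. We determine the communication needed to choose well. For every family of convex cells, we identify a geometric function that gives the optimal error at every budget, up to polynomial changes in the budget and the number of clients. For blockwise rules we prove a dichotomy: the cost is polynomial if the cells are closed under averaging, and exponential otherwise. For one-bit consensus with condition number $\kappa$, one round of voting is within a factor $\kappa$ of the optimum, and every smaller factor requires $2^{\Omega(m)}$ bits. A uniformly random sketch of a $d$-dimensional model lowers the attainable factor to $1+(\kappa-1)m/d$ for every rule. This value is exact for the worst rule, and for one-bit consensus its excess over one is tight within a factor of 15. All lower bounds hold for arbitrary randomized interactive protocols.

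## 1 Introduction

Classical federated learning asks all clients to adopt the same parameters (McMahan et al., 2017). For convex losses, this agreement can be optimized with a number of bits polynomial in the dimension, however large the local datasets are (Tsitsiklis & Luo, 1987; Vempala et al., 2020). Personalized methods ask for less, such as proximity to a shared model (Dinh et al., 2020) or a shared representation (Collins et al., 2021).

Recent work weakens agreement further. The method pFed1BS (Cheng et al., 2026) aligns the signs of model sketches. FICO (Anonymous, 2027) turns this into a constraint: all sketches must lie in one orthant, which is optimized together with the models. Its authors ask which form of agreement permits effective collaboration at low communication cost, and they prove stationarity within the selected orthant. However, such stationarity is also reached by fixing an orthant in advance and never communicating. The part of the problem that needs collaboration therefore remains open: *how many bits does it take to agree on a good cell?*

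Existing lower bounds do not answer this question. Those for personalized optimization count rounds of restricted algorithms under a convex coupling (Hanzely et al., 2020). Mixed-integer convex optimization has exponential oracle lower bounds and centerpoint algorithms (Basu & Oertel, 2017; Basu et al., 2023), but a client can send far more general messages than an oracle. Reductions from set disjointness give communication lower bounds for combinatorial allocation (Nisan & Segal, 2006) and for separating convex hulls (Kane et al., 2019). Infeasible midpoints are a known obstruction to mixed-integer convex formulations (Lubin et al., 2022). We use centerpoints, disjointness and midpoints in our proofs. To our knowledge, neither a characterization of the tractable forms of agreement nor the thresholds below were known.

Our main contributions are as follows:

- **The accuracy–communication curve of every rule.** We introduce the *compromise gap* of a family of cells and show that it determines the optimal error at each budget (Theorem 1).
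- **A dichotomy for forms of agreement.** A blockwise rule is tractable exactly when its cells are closed under averaging. Parameter consensus is tractable, while every nontrivial finite quantizer requires exponential communication (Theorem 2).
- **The exact threshold for one-bit consensus.** One vote achieves ratio $\kappa$, and no subexponential protocol does better (Theorem 3).
- **The exact value of a random sketch.** One round achieves any ratio above $1+(\kappa-1)m/d$ for every rule. No sketch distribution and no subexponential protocol improves this guarantee (Theorem 4).

## 2 Problem Formulation

There are $K$ clients, and client $k$ privately holds a convex loss $f_k:\mathbb R^d\to\mathbb R$. A *consensus rule* is a public family $\{C_v\}$ of nonempty closed convex cells in $\mathbb R^d$, indexed by codes $v$. Its *agreement set* is $\mathcal S_K=\bigcup_v C_v^K$, the set of model tuples that share a cell. Once a code is chosen, clients train independently. The collaborative task is therefore to minimize

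$$
F(v)=\frac1K\sum_{k=1}^K F_k(v),\qquad F_k(v)=\min_{w\in C_v}f_k(w). \tag{1}
$$

We write $F^\star=\inf_vF(v)$ and let $\mathbb B$ denote the Euclidean unit ball.

A *sketched rule* has cells $C_v=\{w:Hw\in Q_v\}$, where $H\in\mathbb R^{m\times d}$ is public with orthonormal rows and each $Q_v\subseteq\mathbb R^m$ is closed and convex. We use two examples:

$$
\begin{aligned}
\text{one-bit consensus:}\quad &Q_v=\{z: v_jz_j\ge1\text{ for all }j\}, && v\in\{\pm1\}^m,\\
\text{direction consensus:}\quad &Q_u=\{z:\langle u,z\rangle\ge\sqrt m\}, && \|u\|=1.
\end{aligned}
$$

For one-bit consensus, (1) is the FICO problem with equal weights and the margin rescaled to one.

In a *protocol*, clients write bits on a common transcript. They may use public randomness, any number of rounds and unlimited computation. The output $\hat v$ is determined by the transcript and the public randomness, and the cost is the worst-case transcript length. A server can relay the transcript at an extra factor of $O(K)$.

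We consider two settings.

**Assumption A1 (Lipschitz losses).** The cells lie in $\mathbb B$, and each $f_k$ is convex and 1-Lipschitz. A protocol has *error* $e$ if, on every input, $F(\hat v)\le F^\star+e$ with probability at least $2/3$.

**Assumption A2 (Well-conditioned losses).** For a fixed $\kappa>1$, each $f_k$ is 1-strongly convex and $\kappa$-smooth, with minimum value zero at a point $a_k$ satisfying $\|a_k\|\le R$. Here $R\ge m$, and both $R$ and $K$ are at most polynomial in $m$. For a sketched rule, every $Q_v$ meets $R\mathbb B$. A protocol has *ratio* $\rho$ if, on every input, $F(\hat v)\le\rho F^\star+1$ with probability at least $2/3$.

Under A2, $F(v)$ is the price of agreeing on $v$. The additive constant absorbs rounding; in all our hard instances under A2, $F^\star$ is of order $m$. Statements under A2 hold for all sufficiently large $m$.

## 3 Proposed Methods

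### 3.1 Searching for a Compromise

Assume A1. A *proposal* gives each client a model $w_k$ and a transfer $t_k\in[-2,2]$, with $(w_1,\dots,w_K)\in\mathcal S_K$ and $\sum_kt_k\le0$. A *lottery* $\pi$ is a probability distribution on proposals. For an integer $N\ge1$, let

$$
Z_k^N(\pi)=\{\mathbb E_\nu(w_k,t_k):\ \nu\text{ is a probability distribution with }\nu\le N\pi\}.
$$

This convex set is a zonoid trimmed region (Koshevoy & Mosler, 1997). It contains the average outcomes available to client $k$ if it may select a $1/N$ fraction of the lottery. The *compromise gap* measures how well one cell can replace these separate selections:

$$
\Delta_K(N)=\sup_\pi\ \inf_v\ \frac1K\sum_{k=1}^K\ \inf_{(z,t)\in Z_k^N(\pi)}\big[t+\operatorname{dist}(z,C_v)\big]. \tag{2}
$$

It depends only on the cells, lies in $[0,2]$, and is nonincreasing in $N$.

**Protocol 1.** Fix $\eta$ with $1/\eta$ an integer, and subtract constants so that $f_k(0)=0$. Choose an $\eta$-net of $\mathcal S_K$ in the norm $\max_k\|w_k\|$, with at most $(3/\eta)^{dK}$ points. A *candidate* is a net point together with bounds $b_1,\dots,b_K\in\eta\mathbb Z\cap[-1,1]$. Start with all candidates and repeat:

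1. Let $T$ be the least multiple of $\eta$ for which some remaining candidate has $\frac1K\sum_kb_k\le T$. Let $\pi$ be uniform on those candidates, with transfers $b_k-T$.
2. Publicly choose $v$ and $(z_k,t_k)\in Z_k^N(\pi)$ whose value in (2) is at most $\Delta_K(N)+\eta$.
3. If every client reports $f_k(z_k)\le T+t_k+2\eta$, output $v$.
4. Otherwise, the first objecting client sends an affine function $\ell$ with $\ell\le f_k$ on $\mathbb B$ and $\ell(z_k)\ge f_k(z_k)-\eta$. Delete all candidates with $\ell(w_k)>b_k$.

### 3.2 One Round of Voting

**Protocol 2.** For one-bit consensus under A2, client $k$ sends a vector $y_k$ within $1/(mR)$ of $Ha_k$. Each $v_j$ is chosen to minimize $\sum_k[1-v_jy_{k,j}]_+^2$, where $[x]_+=\max\{x,0\}$.

This is FICO's uncompressed cost-difference rule, applied once to independently trained models and without a switching penalty.

### 3.3 One Round with a Random Sketch

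Now let $H$ be uniformly distributed among matrices with orthonormal rows, independently of the losses. Each client will describe its convex conjugate in typical directions. Every direction in the row space of $H$ turns out to be close enough to a typical one.

**Protocol 3.** Fix a small $\delta>0$.

1. *Reduce the dimension.* Let $n=\min\{d,\lceil m/\delta\rceil\}$. The product $H_2H_1$ of independent uniform sketches $H_1\in\mathbb R^{n\times d}$ and $H_2\in\mathbb R^{m\times n}$ is uniform. Publicly sample these factors conditionally on $H_2H_1=H$. Replace $f_k$ by $x\mapsto\min\{f_k(w):H_1w=x\}$ and $H$ by $H_2$. This preserves A2 and every $F_k$. We condition on $H_1$ from now on.
2. *Summarize the losses.* Set $c=\sqrt{1-m/n}$, $R'=2\kappa^{3/2}R$ and $\eta=1/(mR')$. Let $\psi_k$ be the convex conjugate of $f_k(a_k+\cdot)$. For each positive multiple $r\le R'$ of $\eta$, define
$$
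\Psi_{k,r}(y)=\big(\nabla\psi_k(cry)/r,\ \psi_k(cry)/r^2\big),\qquad y\in S^{n-1}.
$$
Client $k$ sends $a_k$ to accuracy $\eta/2$. For each $r$, it also sends the spherical-harmonic expansion of $\Psi_{k,r}$ up to degree $p=\lceil16/\delta^2\rceil$, to accuracy $\delta/4$ in $L^2$ of the uniform probability measure.
3. *Decode.* Draw three loss profiles consistent with these messages, from the distribution constructed in Appendix B.4. Take the profile with the least optimal value, and output a code within $1/m$ of optimal for it.

## 4 Theoretical Analysis

We first show that (2) determines the trade-off for every rule. Cited results are collected in Appendix A, and proofs are in Appendices B and C.

**Theorem 1 (Accuracy and communication for every rule).** *There are universal constants $c_0,C_0>0$ such that the following holds under A1, for every rule, all $K,N\ge1$ and $0<\epsilon\le1$.*

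*(a) Protocol 1 achieves error $\Delta_K(N)+\epsilon$ for $K$ clients, deterministically, with $N\cdot\operatorname{poly}(K,d,1/\epsilon)$ bits.*

*(b) Let $L=\lceil C_0d\epsilon^{-1}\log(2/\epsilon)\rceil$. Every protocol with error $\Delta_K(N)-\epsilon$ for $KL$ clients uses at least $c_0N/L-L\log_2(64L/\epsilon)$ bits.*

Consequently, a sequence of rules can be optimized to error $\epsilon$ with $\operatorname{poly}(K,d,1/\epsilon)$ bits if and only if $\Delta_K(N)\le\epsilon$ for some $N=\operatorname{poly}(K,d,1/\epsilon)$.

As an example, suppose that clients share a linear representation. The cells are $U\cap\mathbb B$ for subspaces $U$ of dimension $d/2$. Take $K=d$, zero transfers, a uniformly random $U$, and $w_k$ equal to the projection of the basis vector $e_k$ onto $U$. By concentration on the orthogonal group, any $\nu\le N\pi$ keeps the mean of $w_k$ within $O(\sqrt{\log N/d})$ of $e_k/2$. The points $e_k/2$ have average distance at least $1/4$ from every cell. Hence $\Delta_d(N)\ge1/4-O(\sqrt{\log N/d})$, and error $1/8$ requires $2^{\Omega(d)}$ bits.

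For blockwise rules the criterion is simpler. Fix a base rule in a fixed dimension whose agreement sets are closed. Its *$m$-fold product* splits a model into $m$ blocks and chooses one base cell for each block. The base rule is *closed under averaging* if, for any two cells, every finite subset of $\frac12(C_u+C_v)$ lies in some cell.

**Theorem 2 (Dichotomy).** *Consider the $m$-fold product under A2.*

*(a) If the base rule is closed under averaging, ratio $1$ is achievable with $\operatorname{poly}(m)$ bits.*

*(b) Otherwise, there are a number of clients and a constant $c>0$, depending only on the base rule, for which ratio $1+c(\kappa-1)$ requires at least $2^{m/7}$ bits.*

Points, parallel affine subspaces, and balls of fixed radius with a free center are closed under averaging. They correspond to full parameter sharing, partial sharing, and proximity to a shared model.

A finite rule is closed under averaging only if one cell contains all the others. To see this, let $C_u$ be maximal under inclusion and let $C_v$ be any cell. By finiteness, one cell contains $(1-\theta)C_u+\theta C_v$ for a sequence $\theta\to0$. That cell contains $C_u$, so it equals $C_u$. Iterating the inclusion gives $C_v\subseteq C_u$.

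For one-bit consensus we determine the threshold exactly. Let $h$ be the binary entropy function.

**Theorem 3 (One-bit consensus).** *Assume A2 and fix any $H$.*

*(a) Protocol 2 has ratio $\kappa$, using one round and $O(m\log m)$ bits per client.*

*(b) Let $0<\delta<1/2$, $\rho<1+4\delta^2(\kappa-1)$ and $\beta<1-h(\delta)$. For every sufficiently large constant $K$, ratio $\rho$ requires at least $2^{\beta m}$ bits.*

Letting $\delta\to1/2$ shows that every ratio below $\kappa$ costs exponentially many bits. Letting $\delta\to0$ shows that ratios tending to one cost $2^{(1-o(1))m}$ bits, the exponent of exhaustive search.

The hard losses in Theorem 3 depend on $H$. In the next result, $H$ is drawn after the losses are fixed, and the success probability includes this draw.

**Theorem 4 (Random sketches).** *Assume A2.*

*(a) Let $H$ be uniformly random. For every sketched rule and fixed $\epsilon>0$, Protocol 3 achieves ratio*
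$$
1+(\kappa-1)\frac md+\epsilon
$$
*in one round with $\operatorname{poly}(m)$ bits. The polynomial depends on $\kappa$ and $\epsilon$, but not on $d$.*

*(b) Let $H$ have any distribution, let $m/d\to\alpha\in(0,1]$, and put $\gamma=(\kappa-1)\alpha$. Fix $\rho<1+\gamma$ for direction consensus, or $\rho<1+\gamma/15$ for one-bit consensus. For every sufficiently large constant $K$, ratio $\rho$ requires $2^{\Omega(m)}$ bits.*

Thus $1+\gamma$ is the exact threshold between polynomial and exponential communication for the worst sketched rule, and the uniform distribution is an optimal choice of sketch. Part (b) covers the randomized Hadamard sketches used by FICO.

## 5 Consequences and Limitations

**Consequences for FICO.** FICO exchanges $O(Km)$ bits per round. By Theorem 3, neither it nor any other method with messages of this size can improve the worst-case ratio of one vote in fewer than $2^{\Omega(m)}$ rounds.

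A small random sketch removes this obstacle, but it also weakens the coupling. Let $\bar a$ be the mean of the $a_k$, and let $w_k^\star$ be the optimal models under one-bit consensus. Comparing with the code $\operatorname{sign}(H\bar a)$ gives, for uniform $H$,

$$
\mathbb E\,\frac1K\sum_k\|w_k^\star-a_k\|^2\le2\,\mathbb EF^\star\le2\kappa m+\frac{2\kappa m}{d}\cdot\frac1K\sum_k\|a_k-\bar a\|^2 .
$$

The first term comes from the margin. Apart from it, when $\kappa m\ll d$ the models move by only a small fraction of their mutual distances.

**Limitations.** Our results are worst-case statements about the objective (1), and do not measure test accuracy on a particular dataset. Protocols 1 and 3 are not claimed to be computationally efficient. The exponential bounds necessarily use losses with long descriptions, so they do not apply to quadratics. However, the constructions for Theorems 2–4 with only $M$ points require $\Omega(M)$ bits. Each polynomial budget is therefore defeated by losses of polynomial size. The exact threshold for one-bit consensus under a uniform sketch remains open between $1+\gamma/15$ and $1+\gamma$.

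## 6 Conclusion

A weaker form of agreement can be exponentially more expensive to optimize than agreement on all parameters. The cost is governed by how well one cell can replace a lottery over cells, which for blockwise rules amounts to closure under averaging. For one-bit consensus, a single vote already has the best worst-case ratio available with subexponential communication. A random sketch reduces the worst-case excess ratio by exactly the factor $m/d$.

## A Cited Results Used in the Analysis

**Fact 1 (Gronemeier, 2009; Jayram, 2009).** Let $L\ge2$ parties hold sets $S_1,\dots,S_L\subseteq[M]$. The sets are promised to be either pairwise disjoint (the *disjoint case*), or to have one common element and be otherwise pairwise disjoint (the *intersecting case*). Distinguishing these cases with success probability $3/5$ requires $c_0M/L$ bits, for a universal $c_0>0$.

**Fact 2 (Bunt–Motzkin theorem; Motzkin, 1935).** If a closed subset of a Euclidean space is not convex, then some point has two distinct nearest points in it.

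**Fact 3 (Gordon, 1988).** Let $T\subseteq S^{n-1}$ be closed and let $w(T)=\mathbb E\max_{x\in T}\langle g,x\rangle$, with $g$ standard Gaussian. Let $\lambda_j\ge\sqrt j-1$ be the expected norm of a standard Gaussian vector in $\mathbb R^j$. If $w(T)<\lambda_{n-m}$, then a uniformly random $m$-dimensional subspace meets $T$ with probability at most $3.5\exp(-(\lambda_{n-m}-w(T))^2/18)$.

## B Proofs of the Theorems

We state two lemmas, use them to prove the theorems, and prove them in Appendix C.

**Lemma 1 (Reduction).** *Suppose that $L$ parties use their sets in Fact 1, and public randomness, to construct nonnegative losses for equally large groups of clients. Let $0\le A<A'$. Suppose that, with probability at least $3/5$, a protocol returns $F(\hat v)\le A$ in the intersecting case, and that $F^\star\ge A'$ with probability at least $3/5$ in the disjoint case. Then the protocol costs at least*
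$$
c_0M/L-L\log_2\frac{8LA'}{A'-A}\quad\text{bits}.
$$

**Lemma 2 (Equal messages give comparable costs).** *Each message in Protocol 3 has $\operatorname{poly}(m)$ bits. Let $f_k,f_k'$ be two fixed losses on $\mathbb R^n$ that satisfy A2 and have the same message. With probability $1-e^{-\Omega(m)}$ over the sketch,*
$$
F_k(v)\le\Big(1+(\kappa-1)\frac mn+14\kappa\delta\Big)F_k'(v)+O(1/m)\qquad\text{for all }v.
$$
*The implied constants do not depend on the losses.*

All our hard instances under A2 use losses of the form

$$
f_{a,P}(w)=\tfrac12\|w-a\|^2+\tfrac{\kappa-1}2\operatorname{dist}^2(w,P),
$$

where $P$ is a compact convex set containing $a$. Since $\frac12\operatorname{dist}^2(\cdot,P)$ is convex and 1-smooth, $f_{a,P}$ is 1-strongly convex and $\kappa$-smooth, with minimum zero at $a$.

### B.1 Proof of Theorem 1

**Step 1: Bound the error of Protocol 1.** Take $\eta=1/\lceil7/\epsilon\rceil$. Call a candidate *valid* if $f_k(w_k)\le b_k$ for all $k$. Valid candidates are never deleted. Take a tuple within $\eta$ of optimal, move it to the net, and round its losses up. This gives a valid candidate with average bound at most $F^\star+3\eta$. Hence $T\le F^\star+4\eta$ throughout. At termination,

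$$
F(v)\le\frac1K\sum_k\big[f_k(z_k)+\operatorname{dist}(z_k,C_v)\big]\le T+\Delta_K(N)+3\eta\le F^\star+\Delta_K(N)+\epsilon.
$$

**Step 2: Count the bits.** An objecting client obtains $\ell$ by rounding a supporting affine function and shifting it down. This takes $O(d\log(1/\eta))$ bits. Let $\nu\le N\pi$ represent $(z_k,t_k)$. Then

$$
\mathbb E_\nu[\ell(w_k)-b_k]=\ell(z_k)-T-t_k>\eta.
$$

The integrand is at most 2. The deleted candidates therefore have $\nu$-mass at least $\eta/2$, and $\pi$-mass at least $\eta/(2N)$. Thus $T$ stays unchanged for at most $O(N\eta^{-1}dK\log(1/\eta))$ iterations. It is nondecreasing and takes $O(1/\eta)$ values, which proves (a).

**Step 3: Sample a hard family.** For (b), put $\eta=\epsilon/32$ and $\Delta=\Delta_K(N)$. Choose a lottery $\pi$ whose value in (2) is at least $\Delta-\eta$. Write $\zeta_k=(w_k,t_k)$ and $Z_k=Z_k^N(\pi)$, and let $h_k$ be the support function of $Z_k$. For every unit $u\in\mathbb R^{d+1}$,

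$$
\pi\{\langle u,\zeta_k\rangle>h_k(u)\}<1/N.
$$

Otherwise, conditioning on this event would give a point of $Z_k$ beyond its supporting hyperplane.

Draw $N$ independent proposals $(\zeta_k^i)_k$, $i\in[N]$, from $\pi$. The number $X_{k,u}$ of indices with $\langle u,\zeta_k^i\rangle>h_k(u)$ satisfies $\mathbb Ee^{X_{k,u}}\le e^2$. Let $D_k$ be its maximum over an $\eta$-net of unit vectors of size at most $(3/\eta)^{d+1}$. Then

$$
\mathbb ED_k\le2+(d+1)\ln(3/\eta)\le\eta L
$$

if $C_0$ is large enough. Fix a sample with $\frac1K\sum_kD_k\le\eta L$.

**Step 4: Embed disjointness.** Party $l$ holds $S_l\subseteq[N]$ and simulates $K$ clients. Let $P_{l,k}$ be the convex hull of $\mathbb E_\pi\zeta_k$ and $\{\zeta_k^i:i\in S_l\}$, and set

$$
f_{l,k}(w)=2+\min_{(z,t)\in P_{l,k}}\big[t+\|w-z\|\big].
$$

These losses are nonnegative, convex and 1-Lipschitz. In the intersecting case, the common proposal shows that $F^\star\le2$.

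In the disjoint case, fix $v$ and let $\Phi(z,t)=t+\operatorname{dist}(z,C_v)$. This function is convex and $\sqrt2$-Lipschitz. Let $\zeta_{l,k}$ minimize it over $P_{l,k}$, and put $\bar\zeta_k=\frac1L\sum_l\zeta_{l,k}$. By convexity, $F(v)\ge2+\frac1K\sum_k\Phi(\bar\zeta_k)$.

All these points lie in $\mathbb B\times[-2,2]$, which has diameter less than 5. For a net direction $u$, disjointness implies that at most $D_k$ of the sets $P_{l,k}$ extend beyond $h_k(u)$. Hence $\langle u,\bar\zeta_k\rangle-h_k(u)\le5D_k/L$. The left side is 5-Lipschitz in $u$, so

$$
\operatorname{dist}(\bar\zeta_k,Z_k)\le5D_k/L+5\eta.
$$

Averaging over $k$ gives $F(v)\ge2+\Delta-\eta-10\sqrt2\,\eta\ge2+\Delta-\epsilon/2$. Apply Lemma 1 with $A=2+\Delta-\epsilon$ and $A'=2+\Delta-\epsilon/2\le4$. □

### B.2 Proof of Theorem 2

**Step 1: Treat the convex case.** Closure under averaging says that every base agreement set is midpoint convex. These sets are closed, so this is equivalent to convexity. In that case the agreement sets of the product rule are also convex, and remain so when the cells are intersected with a ball.

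Under A2, the optimal models lie in a ball of polynomial radius, on which the losses have polynomial Lipschitz constants. Restrict to this ball, extend the losses with the same Lipschitz constants, and rescale to A1. The mean of a lottery is again a proposal, so $\Delta_K(1)=0$. Theorem 1(a), with inverse-polynomial $\epsilon$, proves (a).

**Step 2: Turn one tie into exponentially many.** Otherwise, some base agreement set $\mathcal S_K$ is not convex. By Fact 2, some tuple $A_0$ has two nearest points $U^0\ne U^1$ in it, at a common distance $D>0$. Relabel the clients so that the first components of $U^0$ and $U^1$ are at distance $b>0$.

By the Gilbert–Varshamov bound and pigeonholing, there are $M\ge2^{m/6}$ words in $\{0,1\}^m$ with a common weight and pairwise Hamming distances at least $m/4$. Word $i$ defines a tuple $(w_k^i)_k$ in the product agreement set, by using $U^0$ or $U^1$ in each block. Let $\mathbf a=(a_k)_k$ repeat $A_0$ in every block.

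Every tuple in the product agreement set is at distance at least $\sqrt mD$ from $\mathbf a$. The common weight makes $r_k=\|w_k^i-a_k\|$ independent of $i$, and $\sum_kr_k^2=mD^2$.

Two parties each simulate $K$ clients with losses $f_{a_k,P_{l,k}}$, where

$$
P_{l,k}=\operatorname{conv}\big(\{a_k\}\cup\{w_k^i:i\in S_l\}\big).
$$

In the intersecting case, $F^\star\le F_0:=mD^2/(2K)$.

**Step 3: Average the two groups.** Consider the disjoint case. For $i\ne i'$, we have $\|w_1^i-w_1^{i'}\|^2\ge mb^2/4$. In particular, $r_1^2\ge mb^2/16$. By the parallelogram identity, the midpoint of $w_1^i$ and $w_1^{i'}$ has squared distance at most $r_1^2-mb^2/16$ from $a_1$. The midpoint of $w_1^i$ and $a_1$ has squared distance $r_1^2/4$.

By convexity, every point of $\frac12(P_{1,1}+P_{2,1})$ therefore has squared distance at most $r_1^2-mb^2/32$ from $a_1$. For each other $k$, the set $\frac12(P_{1,k}+P_{2,k})$ lies within distance $r_k$ of $a_k$.

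Take models $w_{l,k}$ in a common cell, and let $p_{l,k}$ be their projections onto $P_{l,k}$. Let $\bar W$ and $\bar P$ be the tuples obtained by averaging over $l$. The cell is convex, so $\bar W$ lies in the agreement set. Thus

$$
\sqrt mD\le\|\bar W-\mathbf a\|\le\|\bar W-\bar P\|+\sqrt{m(D^2-b^2/32)}.
$$

With $c_1=\big(1-\sqrt{1-b^2/(32D^2)}\big)^2>0$, this gives

$$
\tfrac12\sum_{l,k}\operatorname{dist}^2(w_{l,k},P_{l,k})\ge\|\bar W-\bar P\|^2\ge c_1mD^2.
$$

Also, $\frac12\sum_{l,k}\|w_{l,k}-a_k\|^2\ge mD^2$. Hence $F^\star\ge(1+c_1(\kappa-1))F_0$. Lemma 1 proves (b), with $2K$ clients and $c=c_1/2$. □

### B.3 Proof of Theorem 3

**Step 1: Analyze the vote.** Because $H$ has orthonormal rows,

$$
D_k(v)^2:=\operatorname{dist}^2(a_k,C_v)=\sum_j[1-v_j(Ha_k)_j]_+^2.
$$

Assumption A2 gives $\frac12D_k(v)^2\le F_k(v)\le\frac\kappa2D_k(v)^2$. Since $D_k(v)\le2R$, rounding changes each $D_k(v)^2$ by $O(1/m)$. The vote minimizes the sum of the rounded quantities, so $F(\hat v)\le\kappa F^\star+O(1/m)$.

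**Step 2: Choose a list-decodable code.** Fix $\beta<\beta'<1-h(\delta)$ with $\beta'>0$. Following the standard random-coding argument (Elias, 1991), draw $M=\lfloor2^{\beta'm}\rfloor$ independent uniform words $v^i\in\{\pm1\}^m$. The probability that some $v$ is within Hamming distance $\delta m$ of $\ell$ of them is at most

$$
2^m\big(M2^{-(1-h(\delta))m}\big)^\ell.
$$

This is less than one for a constant $\ell$. Fix words for which the event fails.

**Step 3: Compare the two cases.** Give client $k$ the loss $f_{0,P_k}$, where $P_k=\operatorname{conv}(\{0\}\cup\{H^\top v^i:i\in S_k\})$. A common index $i$ gives $F^\star\le m/2$, by using the model $H^\top v^i$.

In the disjoint case, fix $v$. Every $w\in C_v$ satisfies $\langle v,Hw\rangle\ge m$, so $\|w\|^2\ge m$. All but at most $\ell$ clients hold no word within distance $\delta m$ of $v$. For these clients, $\langle v,Hp\rangle\le(1-2\delta)m$ on $P_k$, so $\operatorname{dist}(w,P_k)\ge2\delta\sqrt m$. Therefore

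$$
F^\star\ge\frac m2\Big[1+4\delta^2(\kappa-1)\Big(1-\frac\ell K\Big)\Big].
$$

For large constant $K$, the bracket exceeds $\rho$. Lemma 1 with $L=K$ completes the proof. □

### B.4 Proof of Theorem 4

**Step 1: Construct the decoding distribution.** Fix the messages in Protocol 3, and consider all loss profiles that satisfy A2 and produce them. This class does not depend on the remaining sketch $H$.

Since $F_k(v)\le2\kappa R^2$, every cellwise minimizer lies in the ball of radius $R+2\sqrt\kappa R$. By the Arzelà–Ascoli theorem, the class has a finite subset $\mathcal G$ that approximates every profile to within $1/m$ on this ball. The corresponding costs differ by at most $1/m$ for all $v$ and $H$.

Consider the finite game in which one player chooses $(\mathbf f^1,\mathbf f^2,\mathbf f^3)\in\mathcal G^3$ and the other chooses $\mathbf f^0\in\mathcal G$. The first player's payoff is

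$$
\Pr_H\Big\{\min_{1\le i\le3}F^\star(\mathbf f^i,H)\le F^\star(\mathbf f^0,H)\Big\}.
$$

Against any mixed strategy, three independent copies of that strategy earn at least $3/4$. Indeed, a specified one of four exchangeable numbers is strictly smallest with probability at most $1/4$. By the minimax theorem, some distribution on triples earns at least $3/4$ against every $\mathbf f^0$. Protocol 3 uses this distribution. This is the argument used for stable lotteries in committee selection (Cheng et al., 2020).

**Step 2: Prove (a).** Take $\mathbf f^0$ to approximate the true profile. With probability at least $3/4$, the output $\hat v$ has cost at most $F^\star+2/m$ for one of the three sampled profiles.

The triple is independent of $H$, so Lemma 2 applies to all $3K$ pairs of true and sampled losses with probability $1-o(1)$. Since $m/n\le m/d+\delta$, with probability $3/4-o(1)$,

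$$
F(\hat v)\le\Big(1+(\kappa-1)\frac md+15\kappa\delta\Big)F^\star+O(1/m).
$$

Choose $\delta=\min\{\epsilon,1\}/(15\kappa)$.

**Step 3: Construct hard losses without knowing the sketch.** For (b), publicly draw independent $g_1,\dots,g_M\sim\mathcal N(0,I_d)$, independently of $H$. For constants $\sigma>0$ and $r\ge0$, give client $k$ the loss $f_{0,P_k}$, where

$$
P_k=\operatorname{conv}\big(\{0\}\cup\{\sigma g_i:i\in S_k\}\big)+r\sqrt m\,\mathbb B.
$$

Given any $H$, the vectors $Hg_i$ are independent standard Gaussians. Take $M=\lfloor e^{c'm/K^2}\rfloor$ with a small universal $c'>0$. By Bernstein's inequality and a union bound, with probability $1-o(1)$,

$$
\big|\langle Hg_i,Hg_j\rangle/m-\mathbf 1_{i=j}\big|\le1/K\qquad\text{for all }i,j.
$$

The Gram matrix of at most $K$ of these vectors then has norm at most $2m$.

Consider the disjoint case. For either rule, each cell has a unit vector $u$ with $\langle u,Hw\rangle\ge\sqrt m$ throughout the cell. Let $q_k$ be the largest of zero and the numbers $\langle u,Hg_i\rangle/\sqrt m$, $i\in S_k$. Disjointness and the Gram bound give $\sum_kq_k^2\le2$. On the cell, $\operatorname{dist}(w,P_k)\ge\sqrt m\,[1-r-\sigma q_k]_+$. Jensen's inequality yields

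$$
\frac{2F^\star}m\ge1+(\kappa-1)\Big[1-r-\sigma\sqrt{2/K}\Big]_+^2. \tag{3}
$$

**Step 4: Exhibit a good cell in the intersecting case.** Let $g$ be the common vector, $y=Hg$ and $g^\perp=g-H^\top y$. Take $r=0$. For direction consensus, set $z=\sqrt m\,y/\|y\|$ and $\omega=1$. For one-bit consensus, set $z=\operatorname{sign}(y)$ and $\omega=\sqrt{2/\pi}$. In both cases $z$ lies in some $Q_v$, $\|z\|^2=m$, and $\langle z,y\rangle/m\to\omega$ in probability.

Give every client the model $w=H^\top z+(1-1/\kappa)\sigma g^\perp$. Then

$$
\begin{aligned}
\frac{2F^\star}m&\le\frac{\|w\|^2+(\kappa-1)\|w-\sigma g\|^2}m\\
&=1+(\kappa-1)\Big[1-2\sigma\omega+\sigma^2+\sigma^2\frac{1-\alpha}{\alpha\kappa}\Big]+o_P(1).
\end{aligned}
$$

At $\sigma=\omega\alpha\kappa/(1+\gamma)$, the limit is $\kappa\big(1-\omega^2\gamma/(1+\gamma)\big)$. The right side of (3) tends to $\kappa$ as $K\to\infty$. By Lemma 1, exponential communication is needed for every ratio below

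$$
1+\gamma\quad\text{(direction consensus)},\qquad 1+\frac{2\gamma}{\pi+(\pi-2)\gamma}\quad\text{(one-bit consensus)}.
$$

The second expression is at least $1+\gamma/15$ when $\gamma\le45/2$.

**Step 5: Treat one-bit consensus for large $\gamma$.** Take $\sigma=1$ and $r=0.52$. Set $z_j=\operatorname{sign}(y_j)\max\{1,|y_j|\}$ and $w=H^\top z+g^\perp$, which lies in a cell. For a standard Gaussian $G$,

$$
\|w-g\|^2/m\to\mathbb E[1-|G|]_+^2\le\tfrac13\sqrt{2/\pi}<r^2.
$$

With probability $1-o(1)$, the model $w$ therefore belongs to every $P_k$, and

$$
2F^\star/m\le(\|g\|^2+m)/m\le2/\alpha+o_P(1).
$$

For large $K$, the right side of (3) exceeds $2(\kappa-1)/9$. Thus every ratio below $\gamma/9$ requires exponential communication. Finally, $\gamma/9\ge1+\gamma/15$ when $\gamma\ge45/2$. □

## C Supporting Lemmas and Proofs

### C.1 Proof of Lemma 1

Run the protocol. Each party computes its group's average cost at $\hat v$, truncates it at $LA'$, rounds it up to a multiple of $(A'-A)/2$, and announces it. This takes at most $\log_2(8LA'/(A'-A))$ bits per party.

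If $F(\hat v)\le A$, the average announcement is less than $A'$. If $F^\star\ge A'$, it is at least $A'$: either nothing was truncated, or one announcement is at least $LA'$ and the others are nonnegative. The parties thus distinguish the two cases, and Fact 1 gives the bound. □

### C.2 Proof of Lemma 2

We omit the client index and use primes for the second loss. The conjugates $\psi,\psi'$ are 1-smooth and $(1/\kappa)$-strongly convex. Their values and gradients vanish at zero.

**Step 1: Compare the conjugates in typical directions.** We use low-degree approximation, as in the learning of geometric concepts (Klivans et al., 2008). Both components of $\Psi_r$ are 1-Lipschitz on the sphere, and $\|\Psi_r\|\le2$. Its tangential Jacobian therefore has squared Frobenius norm at most $(n-1)+1=n$.

Spherical harmonics of degree $j\ge2$ have Laplace eigenvalue $j(j+n-2)\ge jn$. The part of $\Psi_r$ above degree $p$ thus has $L^2$ norm at most $p^{-1/2}\le\delta/4$. The remaining part lies in a space of dimension at most $(n+1)^{p+1}$. Since $n=O(m)$ and there are polynomially many radii, the message has polynomial length.

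Equal messages imply $\|\Psi_r-\Psi_r'\|_{L^2}\le\delta$. By Chebyshev's inequality, the closed set

$$
A_r=\{y\in S^{n-1}:\|\Psi_r(y)-\Psi_r'(y)\|\le2\delta\}
$$

has measure at least $3/4$.

**Step 2: Reach every direction of the sketch.** Let $E$ be the row space of $H$, and define

$$
T_r=\{x\in S^{n-1}:\langle x,y\rangle\le c-\delta\text{ for all }y\in A_r\}.
$$

If $T_r$ is nonempty, its support function is 1-Lipschitz and is at most $c-\delta$ on $A_r$. By the Poincaré inequality, its spherical mean is at most $c-\delta+O(n^{-1/2})$. Hence

$$
0\le w(T_r)\le\sqrt{n-m}-\delta\sqrt n+O(1).
$$

By Fact 3 and a union bound, $E$ misses every $T_r$ with probability $1-e^{-\Omega(m)}$. On this event, for every grid radius $r$ and unit $x\in E$, there is $y\in A_r$ with

$$
\|x-cy\|^2\le1-2c(c-\delta)+c^2\le m/n+2\delta. \tag{4}
$$

**Step 3: Compare the conjugates on the whole row space.** Let $x\in E$ have grid radius $r$. Choose $y$ from (4) for $x/r$, and put $x_0=cry$. Smoothness of $\psi'$ and strong convexity of $\psi$ give

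$$
\begin{aligned}
\psi'(x)-\psi(x)\le{}&\psi'(x_0)-\psi(x_0)+\langle\nabla\psi'(x_0)-\nabla\psi(x_0),x-x_0\rangle\\
&+\tfrac12(1-1/\kappa)\|x-x_0\|^2.
\end{aligned}
$$

Since $y\in A_r$ and $\|x-x_0\|\le2r$, the first line on the right is at most $6\delta r^2$. Put $\mu=(1-1/\kappa)m/n+14\delta$. By (4), the whole right side is at most $\mu r^2/2$.

Both conjugates are $R'$-Lipschitz on $R'\mathbb B$. Rounding an arbitrary radius down to the grid therefore gives

$$
\psi'(x)\le\psi(x)+\tfrac\mu2\|x\|^2+2/m\qquad\text{for all }x\in E\cap R'\mathbb B. \tag{5}
$$

**Step 4: Return to the cell costs.** Define $\phi(s)=\min\{f(a+x):Hx=s\}$, and define $\phi'$ likewise. Then $\phi^*(u)=\psi(H^\top u)$. Thus $\phi$ is 1-strongly convex and $\kappa$-smooth, with minimum zero at zero, and the same holds for $\phi'$.

Fix $v$ and choose $z\in Q_v$ with $F'(v)=\phi'(s)$, where $s=z-Ha'$. Since $F'(v)\le2\kappa R^2$, we have $\|s\|\le2\sqrt\kappa R$. Hence $u=\nabla\phi(s)$ has norm at most $R'$.

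Let $\theta=1/(1+\kappa\mu)$. Strong convexity of $\phi^*$ and $\phi^*(0)=0$ imply

$$
\phi^*(\theta u)\le\theta\phi^*(u)-\frac{\theta(1-\theta)}{2\kappa}\|u\|^2.
$$

Combining Fenchel's inequality, (5), and the identity $\phi(s)=\langle u,s\rangle-\phi^*(u)$, we obtain

$$
\begin{aligned}
\phi'(s)+\frac2m&\ge\theta\langle u,s\rangle-\phi^*(\theta u)-\frac{\mu\theta^2}2\|u\|^2\\
&\ge\theta\phi(s)+\frac\theta2\Big(\frac{1-\theta}\kappa-\mu\theta\Big)\|u\|^2=\theta\phi(s).
\end{aligned}
$$

Finally, equal messages give $\|a-a'\|\le\eta$. By smoothness,

$$
F(v)\le\phi(z-Ha)\le\phi(s)+R'\eta+\tfrac\kappa2\eta^2\le(1+\kappa\mu)F'(v)+O(1/m).
$$

Since $1+\kappa\mu=1+(\kappa-1)m/n+14\kappa\delta$, the lemma follows. □
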